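\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mat}[1]{\ensuremath{\mathbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Upper Bounds for the Interference Relay Channel by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two user Gaussian interference channel with a strictly causal full-duplex relay, independent noises and nonzero cross gains is considered. Short proofs are given for the two sum-rate upper bounds of Chaaban and Sezgin, with no loss in the constants. The proofs treat the relay as a triangular change of variables, which is invertible and preserves volume. The main bound then follows from one use of Fano's inequality and the computation of three variances, one for each of its terms. No single-letter bound is derived, and no entropy is conditioned on a channel output. The same lemma gives the second bound.
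\end{abstract}

\section{Introduction}

A relay can help two interfering links by strengthening the desired signals or by cancelling interference. It also complicates converse proofs. Its input is an arbitrary function of its past observations, so each received signal depends on both messages and on past noise in an unknown way.

Several upper bounds are available for the Gaussian interference channel with a full-duplex relay (IC-FDR). A genie aided bound was given in \cite{MDG}, and bounds based on a relay of unlimited power were given in \cite{TY}. Chaaban and Sezgin \cite{CS} obtained two further sum-rate bounds. The first and main one \cite[Theorem 1]{CS} grows as $\frac12\log P$ with the power $P$, and is a finite-power form of the fact that a relay adds no degrees of freedom \cite{CJ}. The second \cite[Theorem 2]{CS} extends the weak interference bound of \cite{ETW}. Both were later used to find the generalized degrees of freedom of the symmetric IC-FDR when the source-relay links are weaker than the cross links \cite{CS2}.

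In this paper, we prove both bounds in the way one proves the converse for a point to point Gaussian channel. For the first bound, we write down three sequences from which both messages can be decoded. For fixed messages, they are a volume preserving image of the three noise sequences, whatever the relay does. Hence the sum-rate is at most half the logarithm of the product of their variances, and this is the bound. The only information theoretic tools are Fano's inequality, subadditivity of entropy, and the Gaussian maximum entropy bound. The achievability results of \cite{CS} are not discussed.

Several ingredients come from earlier work. Letting one receiver decode its message, rebuild the other output, and decode again goes back at least to Sato \cite{Sato}. It is combined with side information in \cite{Kramer,MDG} and in the Dynamic-MAC lemma of \cite{LLSW}, which is the closest precedent for our decoder. The noise difference $D$ below is a multiple of one used in \cite{CS}. Subtracting a linear estimate is the usual way to bound a conditional entropy, and the invariance of entropy under causal additions is familiar from feedback converses, e.g. \cite[Claim 1]{ST}. For the second bound, we keep the cancellation between the two users from \cite{ETW,TT,CS}. Our contribution is to make the subtractions before decoding, and to note that a single triangular map then provides both the decoder and the entropy calculation.

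Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$. A signal $T$ is a sequence $(T(1),\dots,T(n))$, and its average variance is $v(T)=\frac1n\sum_k\mathrm{Var}\,T(k)$. The maximum entropy bound \cite{CT} is used in the form
\begin{equation}
\label{MaxEnt}
h(T)\leq\tfrac n2\log\big(2\pi e\,v(T)\big),
\end{equation}
with equality for i.i.d. Gaussian $T$.

\section{Model}

The messages $m_1,m_2$ are independent, and $m_i$ is uniform on $2^{nR_i}$ values. Source $i$ sends a real sequence $X_i$ determined by $m_i$. The outputs are
\begin{align*}
Y_1&=h_{11}X_1+h_{21}X_2+h_{r1}X_r+Z_1,\\
Y_2&=h_{12}X_1+h_{22}X_2+h_{r2}X_r+Z_2,\\
Y_r&=h_{1r}X_1+h_{2r}X_2+Z_r,
\end{align*}
with nonnegative gains. All noise samples are i.i.d. $\mathcal N(0,1)$ and independent of the messages. The relay symbol $X_r(k)$ is a measurable function of $Y_r(1),\dots,Y_r(k-1)$. Each input satisfies $\frac1n\sum_k\mathbb E[X_j(k)^2]\leq P$, where $P>0$.

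Receiver $i$ decides on $g_i(Y_i)$, and $P_e$ is the probability that at least one decision is wrong. The capacity region $\mathcal C$ is the closure of the set of rate pairs for which there are codes with $n\to\infty$ and $P_e\to0$.

We call a matrix \emph{admissible} if it has the form
\begin{equation*}
\mat A=\begin{pmatrix}
P_1&0&\rho_1\sqrt{P_1P_r}\\
0&P_2&\rho_2\sqrt{P_2P_r}\\
\rho_1\sqrt{P_1P_r}&\rho_2\sqrt{P_2P_r}&P_r
\end{pmatrix}
\end{equation*}
with $0\leq P_j\leq P$ and $\rho_1^2+\rho_2^2\leq1$. For a given code, let $\mat K$ be the average over $k$ of the covariance matrix of $(X_1(k),X_2(k),X_r(k))$. It is admissible, since it is positive semidefinite and the sources are independent. Raising its diagonal entries to $P$ gives another admissible matrix $\mat K^+\succeq\mat K$. For any $\mat A\succeq\mat K$ and any $\mat a=(a_1,a_2,a_r)^T$,
\begin{equation}
\label{Var}
v(a_1X_1+a_2X_2+a_rX_r)\leq\mat a^T\mat A\mat a.
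\end{equation}

\section{Known Upper Bounds}

The first bound of \cite{CS} is defined for $h_{21}>0$ by
\begin{align*}
\bar R_{s1}(\rho_1,\rho_2)&\triangleq C(P\Gamma)+C\left(\frac{h_{2r}^2}{h_{21}^2}\right)\\
&\quad+C\left(\frac{h_{22}^2P}{1+\max\{h_{21}^2,h_{2r}^2\}P}\right),
\end{align*}
where
\[
\Gamma=h_{11}^2+h_{21}^2+h_{r1}^2+2h_{r1}h_{11}\rho_1+2h_{r1}h_{21}\rho_2.
\]
The second is defined for $h_{12},h_{21}>0$ by
\[
\bar R_{s2}(\mat A)\triangleq C(\Theta_{12})+C(\Theta_{21})+C\Big(\frac{h_{1r}^2}{h_{12}^2}\Big)+C\Big(\frac{h_{2r}^2}{h_{21}^2}\Big),
\]
where, for $\{i,j\}=\{1,2\}$, $\sigma_i^2=h_{ij}^2/(h_{ij}^2+h_{ir}^2)$ and
\begin{align*}
\Theta_{ji}&=h_{ji}^2P_j+h_{ri}^2(1-\rho_i^2)P_r+2h_{ji}h_{ri}\rho_j\sqrt{P_jP_r}\\
&\quad+\frac{\sigma_i^2\,(h_{ii}\sqrt{P_i}+h_{ri}\rho_i\sqrt{P_r})^2}{\sigma_i^2+h_{ij}^2P_i}.
\end{align*}

The proof of the first bound sketched in \cite{CS} gives receiver 2 a message and two sequences. It compares an $n$-letter conditional entropy with $h(Y_1|m_1)$, cancels the latter, and evaluates two more conditional entropies. The proof of the second bound conditions on a noise difference and on the first relay symbol. It then rebuilds the relay input inside the conditioning, and uses a lemma of \cite{AV} to replace the conditioned noise.

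The shortest earlier route to the first bound that we know is the argument of \cite[Lemma 1]{CJ}, in the compact form of \cite[Appendix]{Tun}. Transferred to the IC-FDR, it bounds $n(R_1+R_2)-o(n)$ by
\begin{align}
&I(m_1;Y_1)+I(m_2;Y_1,Y_2,Y_r|m_1)\nonumber\\
&\quad=h(Y_1)+h(Y_2,Y_r|Y_1,m_1)\nonumber\\
&\qquad-h(Y_1,Y_2,Y_r|m_1,m_2).\label{Chain}
\end{align}
One then expands both conditional entropies over time, inserts the inputs into the conditioning by causality, and drops the past. Finally, one maximizes the resulting single-letter conditional entropy under a covariance constraint and averages over time.

Our proof of the first bound needs neither the splitting and cancellation in (\ref{Chain}), nor the expansions over time, nor the conditional maximization. They are replaced by checking that one map is triangular.

\section{New Proofs}

\begin{definition}
A map $F:\mathbb R^d\to\mathbb R^d$ is a \emph{shear} if, for some ordering of the coordinates and some measurable functions $\phi_t$,
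\[
F(u)_t=u_t+\phi_t(u_1,\dots,u_{t-1}),\qquad t=1,\dots,d.
\]
\end{definition}

A shear need not be linear. It is inverted by solving for $u_1,u_2,\dots$ in turn.

\begin{lemma}
\label{Packing}
Let $m$ be uniform on $2^{nR}$ values, and let $N$ be an independent random vector with finite differential entropy. Let $V=F_m(N)$, where each $F_m$ is a shear. If $m$ can be decoded from $V$ with error probability at most $P_e$, then
\[
(1-P_e)nR-1\leq h(V)-h(N).
\]
\end{lemma}
\begin{proof}
A shear can be applied one coordinate at a time, from the last to the first. Each step translates one coordinate by a function of the others, so it preserves volume by Fubini's theorem. A volume preserving bijection preserves differential entropy. Thus $h(V|m)=h(N)$, and the right hand side is $I(m;V)$. The claim is now Fano's inequality $H(m|V)\leq1+P_e\,nR$.
\end{proof}

To choose coefficients, we use the identity
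\begin{equation}
\label{Square}
(b-\lambda c)^2+\lambda^2=\frac{b^2}{1+c^2}\quad\text{for }\lambda=\frac{bc}{1+c^2}.
\end{equation}

\subsection{The first bound}

\begin{theorem}[{\cite[Theorem 1]{CS}}]
\label{First}
Let $h_{21}>0$. Every $(R_1,R_2)\in\mathcal C$ satisfies $R_1+R_2\leq\bar R_{s1}(\rho_1,\rho_2)$ for some $\rho_1,\rho_2$ with $\rho_1^2+\rho_2^2\leq1$.
\end{theorem}
\begin{proof}
Fix a code, and take $\rho_1,\rho_2$ from $\mat A=\mat K^+$. Put $U_j=h_{2j}X_2+Z_j$ for $j\in\{1,r,2\}$. Then $Y_r=U_r+h_{1r}X_1$, so for fixed $m_1$ the symbol $X_r(k)$ is a function of $U_r(1),\dots,U_r(k-1)$. Moreover,
\begin{equation}
\label{Outputs}
Y_j=U_j+h_{1j}X_1+h_{rj}X_r,\qquad j=1,2.
\end{equation}
Choose $s\in\{1,r\}$ with $h_{2s}=\max\{h_{21},h_{2r}\}$, and define $V=(Y_1,D,E)$ by
\[
D=U_r-\frac{h_{2r}}{h_{21}}U_1,\qquad E=U_2-\lambda U_s,
\]
where $\lambda$ is given by (\ref{Square}) with $b=h_{22}\sqrt P$ and $c=h_{2s}\sqrt P$.

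Order the coordinates by time, and within each time as $1,r,2$. For fixed $m_1$, the last two displays show that $V$ is a shear of $U=(U_1,U_r,U_2)$. For fixed $(m_1,m_2)$ it is therefore a shear of $Z=(Z_1,Z_r,Z_2)$, because $U-Z$ is then constant.

Both messages can be decoded from $V$. Compute $\hat m_1=g_1(Y_1)$, invert the shear belonging to $\hat m_1$ to get $U$, form $Y_2$ by (\ref{Outputs}), and apply $g_2$. This succeeds whenever both original decoders do. Lemma \ref{Packing}, subadditivity and (\ref{MaxEnt}) give
\begin{align}
(1-P_e)n(R_1+R_2)-1&\leq h(V)-h(Z)\nonumber\\
&\leq\tfrac n2\log\big(v(Y_1)v(D)v(E)\big).\label{Product}
\end{align}
The noises $Z_1,Z_2$ are independent of all inputs, $Z_r$ is independent of $X_2$, and $X_2$ cancels in $D$. So (\ref{Var}) and (\ref{Square}) give
\begin{align*}
v(Y_1)&\leq1+P\Gamma,\\
v(D)&=1+h_{2r}^2/h_{21}^2,\\
v(E)&\leq1+(h_{22}-\lambda h_{2s})^2P+\lambda^2=1+\frac{h_{22}^2P}{1+h_{2s}^2P}.
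\end{align*}
Hence $(1-P_e)(R_1+R_2)\leq\bar R_{s1}(\rho_1,\rho_2)+1/n$. Let $n\to\infty$ and $P_e\to0$ along a subsequence on which $(\rho_1,\rho_2)$ converges. The bound extends to the closure $\mathcal C$ by compactness of the unit disc.
\end{proof}

By the Cauchy--Schwarz inequality, $h_{11}\rho_1+h_{21}\rho_2\leq\sqrt{h_{11}^2+h_{21}^2}$. This gives the closed form stated in \cite{CS}.

\begin{corollary}
If $h_{21}>0$, then on $\mathcal C$ the sum $R_1+R_2$ is at most
\begin{align*}
&C\Big(P\Big(h_{r1}+\sqrt{h_{11}^2+h_{21}^2}\Big)^2\Big)+C\left(\frac{h_{2r}^2}{h_{21}^2}\right)\\
&\quad+C\left(\frac{h_{22}^2P}{1+\max\{h_{21}^2,h_{2r}^2\}P}\right).
\end{align*}
\end{corollary}

The derivation of (\ref{Product}) allows any multiple of $U_1$ to be subtracted in $D$, and any linear combination of $U_1,U_r$ in $E$. A better choice gives the following sharper form. It can also be derived from (\ref{Chain}), and we do not claim it as new.

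\begin{corollary}
Theorem \ref{First} holds, also for $h_{21}=0$, with $\bar R_{s1}(\rho_1,\rho_2)$ replaced by
\[
C(P\Gamma)+C\left(\frac{(h_{22}^2+h_{2r}^2)P}{1+h_{21}^2P}\right).
\]
\end{corollary}
\begin{proof}
Let $\kappa=\sqrt{h_{21}^2+h_{2r}^2}$. Take $D=U_r-\lambda'U_1$ and $E=U_2-\lambda(h_{21}U_1+h_{2r}U_r)/\kappa$, with $E=U_2$ if $\kappa=0$. Choosing $\lambda'$ and $\lambda$ by (\ref{Square}) gives
\[
v(D)\leq\frac{1+\kappa^2P}{1+h_{21}^2P},\qquad
v(E)\leq\frac{1+(\kappa^2+h_{22}^2)P}{1+\kappa^2P}.
\]
Substitute in (\ref{Product}) and pass to the limit as before.
\end{proof}

\subsection{The second bound}

We now apply Lemma \ref{Packing} to one message at a time, and include the other user's signal in $N$.

\begin{theorem}[{\cite[Theorem 2]{CS}}]
\label{Second}
Let $h_{12},h_{21}>0$. Every $(R_1,R_2)\in\mathcal C$ satisfies $R_1+R_2\leq\bar R_{s2}(\mat A)$ for some admissible $\mat A$.
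\end{theorem}
\begin{proof}
Fix a code and any admissible $\mat A\succeq\mat K$. Keep $U_1,U_r,D$ from the proof of Theorem \ref{First}. For $\{i,j\}=\{1,2\}$ let
\[
H_i=h(h_{ij}X_i+Z_j,\;h_{ir}X_i+Z_r).
\]
This is the entropy of a finite Gaussian mixture, so it is finite. Note that $H_2=h(U_1,U_r)$.

Let $Z',Z''$ be new i.i.d. $\mathcal N(0,1)$ sequences, independent of each other and of everything else. Put
\[
G=(G',G'')=(h_{12}X_1+Z',\;h_{1r}X_1+Z''),
\]
so that $h(G)=H_1$. With $\gamma=\sqrt{h_{12}^2+h_{1r}^2}$, let
\[
S=(h_{12}G'+h_{1r}G'')/\gamma=\gamma X_1+W.
\]
Here $W$ has unit variance and is independent of the inputs and of $Z_1$.

For fixed $m_1$ and any $\lambda$, the vector $V=(G,\,Y_1-\lambda S,\,D)$ is a shear of $N=(Z',Z'',U_1,U_r)$: list the coordinates of $Z',Z''$ first, and the others as before. The vector $N$ is independent of $m_1$, and $h(N)=n\log(2\pi e)+H_2$. Since $V$ determines $Y_1$, it allows $m_1$ to be decoded. Lemma \ref{Packing}, subadditivity and (\ref{MaxEnt}) give
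\begin{align}
(1-P_e)nR_1-1&\leq H_1-H_2\nonumber\\
&\quad+\tfrac n2\log\big(v(Y_1-\lambda S)\,v(D)\big).\label{OneUser}
\end{align}
Let $b=h_{11}\sqrt{P_1}+h_{r1}\rho_1\sqrt{P_r}$ and $c=\gamma\sqrt{P_1}$. By (\ref{Var}) with $\mat a=(h_{11}-\lambda\gamma,h_{21},h_{r1})^T$,
\begin{align*}
v(Y_1-\lambda S)&\leq1+h_{21}^2P_2+h_{r1}^2(1-\rho_1^2)P_r\\
&\quad+2h_{21}h_{r1}\rho_2\sqrt{P_2P_r}+(b-\lambda c)^2+\lambda^2.
\end{align*}
Choose $\lambda$ by (\ref{Square}). As $1/(1+c^2)=\sigma_1^2/(\sigma_1^2+h_{12}^2P_1)$, the right hand side equals $1+\Theta_{21}$. Also $v(D)=1+h_{2r}^2/h_{21}^2$.

Add (\ref{OneUser}) to the same inequality with the users exchanged. The terms $H_1,H_2$ cancel, and we obtain
\[
(1-P_e)(R_1+R_2)\leq\bar R_{s2}(\mat A)+2/n.
\]
The parameters of $\mat A$ range over a compact set on which $\bar R_{s2}$ is continuous, so we can pass to the limit as before.
\end{proof}

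\begin{corollary}
If $h_{12},h_{21}>0$, then for every $(R_1,R_2)\in\mathcal C$ there is one admissible $\mat A$, with $P_1=P_2=P_r=P$, such that
\[
R_1+R_2\leq\min\{\bar R_{s1}(\rho_1,\rho_2),\,\bar R_{s2}(\mat A)\}.
\]
\end{corollary}
\begin{proof}
Use $\mat A=\mat K^+$ and the same subsequences in both proofs.
\end{proof}

In \cite{CS}, the first bound is also intersected with the Gaussian cut-set bound at a common matrix. Our proof permits this, because $\rho_1,\rho_2$ come from the code itself. The standard cut-set argument \cite{CT} bounds the rates of a code by the Gaussian cut values at $\mat K$. These values are nondecreasing and upper semicontinuous in the covariance matrix, as conditional covariances are. The cut-set inequalities therefore hold at the limit of the matrices $\mat K^+$ used in Theorem \ref{First}.

\section{Conclusion}

Once one message is fixed, a strictly causal relay acts as a shear on the noisy signals of the other user. The shear is invertible, which lets one decoder recover both messages. It preserves volume, which leaves the noise entropy unchanged. With these two facts, the main bound of \cite{CS} reduces to Fano's inequality and three variances. The second bound follows from the same lemma applied to each user.

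\begin{thebibliography}{99}

\bibitem{MDG}
I.~Mari\'c, R.~Dabora, and A.~J. Goldsmith, ``An outer bound for the Gaussian interference channel with a relay,'' in \emph{Proc. IEEE Inf. Theory Workshop}, Taormina, Italy, 2009.

\bibitem{TY}
Y.~Tian and A.~Yener, ``The Gaussian interference relay channel: Improved achievable rates and sum rate upperbounds using a potent relay,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{CS}
A.~Chaaban and A.~Sezgin, ``Achievable rates and upper bounds for the interference relay channel,'' in \emph{Proc. 44th Asilomar Conf. Signals, Systems, and Computers}, 2010, arXiv:1008.2266.

\bibitem{CJ}
V.~R. Cadambe and S.~A. Jafar, ``Degrees of freedom of wireless networks with relays, feedback, cooperation, and full duplex operation,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp.~2334--2344, 2009. Numbering as in arXiv:0802.0534.

\bibitem{ETW}
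R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp.~5534--5562, 2008.

\bibitem{CS2}
A.~Chaaban and A.~Sezgin, ``Lattice coding and the generalized degrees of freedom of the interference channel with relay,'' arXiv:1207.0335, 2012.

\bibitem{Sato}
H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~6, pp.~786--788, 1981.

\bibitem{Kramer}
G.~Kramer, ``Outer bounds on the capacity of Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~3, pp.~581--586, 2004.

\bibitem{LLSW}
A.~Lapidoth, N.~Levy, S.~Shamai (Shitz), and M.~Wigger, ``Cognitive Wyner networks with clustered decoding,'' arXiv:1203.3659, 2012.

\bibitem{ST}
C.~Suh and D.~Tse, ``Feedback capacity of the Gaussian interference channel to within 1.7075 bits: the symmetric case,'' arXiv:0901.3580, 2009.

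\bibitem{TT}
E.~Telatar and D.~Tse, ``Bounds on the capacity region of a class of interference channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{AV}
V.~S. Annapureddy and V.~V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3032--3050, 2009.

\bibitem{Tun}
D.~Tuninetti, ``An outer bound for the memoryless two-user interference channel with general cooperation,'' arXiv:1204.3069, 2012.

\end{thebibliography}

\end{document}
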